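\documentclass[11pt]{article}
\usepackage{fullpage,times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\data}{\mathcal{D}}
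\newcommand{\excess}{\mathcal{E}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[1]{\langle #1\rangle}

\title{On the Minimax Trade-off between Interpretability and Accuracy\\ for Optimal Decision Trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The empirical risk minimization (ERM) regression tree with $L$ leaves can exceed the risk of the best $L$-leaf tree by about $\sqrt{L/n}$. Averaging two trees lowers this regret to about $L/n$, but the average may need $L^2$ leaves. We determine the trade-off between these extremes. For $d\ge2$ features, $L\ge3$ and $k\ge\min\{3d,L-1\}$, the minimax regret of a single tree with $L+k$ leaves is, up to logarithmic factors,
\[
\frac Ln+\min\Big\{\sqrt{\frac Ln},\ \frac{L^2\min\{d,L\}}{kn}\Big\}.
\]
Thus about $L\min\{d,L\}$ leaves are necessary and sufficient for the fast rate $L/n$. The optimal regret is attained by \emph{grafting} $k$ further splits onto the ERM tree. For smaller $k$ there are two phase transitions: for fixed $L>2^d$, the minimax rate is $n^{-1/2}$, $n^{-2/3}$ or $n^{-1}$ according as $k<d$, $d\le k<2d$ or $k\ge 2d$. We also prove that the ordinary penalized ERM tree satisfies an oracle inequality with leading constant exactly one. The upper bounds hold for every covariate distribution. They rest on a chaining argument which shows that a tree can overfit substantially only if a few more splits would improve it.
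\end{abstract}

\section{Introduction}

A decision tree is often preferred to a more accurate model because a person can read it \citep{breiman1984,rudin2022}. This requires the tree to be small. Its number of leaves $L$ is then set by the reader, and its approximation error does not vanish as the sample grows. The relevant measure of statistical performance is the \emph{regret}: the amount by which the risk of the fitted tree exceeds that of the best tree with $L$ leaves.

Modern solvers compute the empirical risk minimizer (ERM) over trees of a given size \citep{bertsimas2017,lin2020}. \citet{xu2026} recently developed a random design theory for these estimators, with the interpretability-accuracy trade-off as their first aim. Let $E_L$ be the approximation error of the best $L$-leaf regression tree. They showed that, with $n$ observations and $d$ features, the ERM tree has regret at most of order
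\begin{equation}\label{eq:xu}
\sqrt{E_L\cdot\frac{L\log(nd)}n}+\frac{L\log(nd)}n .
\end{equation}
When $E_L$ is a constant, this is the slow rate $n^{-1/2}$. Aggregation theory offers a remedy. The star estimator \citep{audibert2008,liang2015}, applied to trees, returns a weighted average of two of them and removes the first term of \eqref{eq:xu}. But such an average can need $L^2$ leaves when it is written as one tree, even if $d=2$.

These results leave three questions open. First, how many leaves does a single tree need in order to compete with the best $L$-leaf tree at the fast rate $L/n$? Second, what is the smallest regret that a given number of additional leaves can buy? Third, the known oracle inequalities for ERM trees multiply $E_L$ by a constant larger than one \citep{donoho1997,chatterjee2021,xu2026}. Is that loss unavoidable when the size of the tree is chosen by a penalty?

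We answer the first two questions by finding the minimax regret of estimators that return one tree with $L+k$ leaves. Over distributions with $E_L\le\varepsilon$ it is
\begin{equation}\label{eq:main}
\frac Ln+\min\Big\{\sqrt{\frac{\varepsilon L}n},\ \frac{L^2\min\{d,L\}}{kn}\Big\}
\end{equation}
up to logarithmic factors, whenever $d\ge2$, $L\ge3$ and $k\ge\min\{3d,L-1\}$ (Theorem~\ref{thm:minimax}). In fixed dimension, doubling the number of leaves therefore gives the fast rate. When $d\ge L$, order $L^2$ leaves are necessary. Below the stated range of $k$ the exponent of $n$ itself changes, and for $L>2^d$ it does so at exactly $k=d$ and $k=2d$ (Theorem~\ref{thm:phase}). A single procedure attains all of these rates: fit the ERM tree with $L$ leaves, keep its splits, and add $k$ more below them. Fitting the ERM tree with $L+k$ leaves can be polynomially worse (Proposition~\ref{prop:erm}).

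The answer to the third question is no. The penalized ERM tree satisfies an oracle inequality with leading constant one once the penalty per leaf exceeds $d/n$ by a logarithmic factor (Theorem~\ref{thm:pen}). The factor $d$ cannot be removed from this inequality (Proposition~\ref{prop:d}).

The upper bounds come from one property of trees. If two good trees agree near the root, then their average is again a tree of moderate size, and it improves on the worse of them by a multiple of their squared distance. So either the good trees with a given coarse structure are close together, which leaves little room to overfit, or further splits bring a gain that pays for the overfitting. We apply this at all scales at once by chaining. The dimension enters through the number of inequalities needed to describe a cell. The lower bound shows that this dependence is real, using rule lists that are equally accurate in every order.

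\section{Fundamentals of trees and grafts}

\subsection{Problem formulation}

The data $\data=\{(\bX_i,Y_i):1\le i\le n\}$, with $n\ge2$, are independent draws from a distribution $\mu$ on $[0,1]^d\times\R$. Write $f^*(\bx)=\E\{Y\mid\bX=\bx\}$ and $\xi=Y-f^*(\bX)$. The risk, empirical risk and excess risk of a function $f$ are
\[
R(f)=\E(Y-f(\bX))^2,\qquad \widehat R(f)=\frac1n\sum_{i=1}^n(Y_i-f(\bX_i))^2,\qquad \excess(f)=R(f)-R(f^*).
\]
The upper bounds use only the following assumption, which is that of \citet[Theorem 3.1]{xu2026}. It covers class probability trees, for which $Y\in\{0,1\}$ and $R$ is the Brier score.

\begin{assumption}[Bounded signal and sub-Gaussian noise]\label{ass}
We have $\norm{f^*}_\infty\le M$, and $\E\{e^{t\xi}\mid\bX\}\le e^{K^2t^2/2}$ almost surely for all $t\in\R$.
\end{assumption}

\subsection{Notation}

\paragraph{Norms.} The norm and inner product of $L^2(\mu)$ are $\norm{\cdot}_2$ and $\ip{\cdot,\cdot}$, so that $\excess(f)=\norm{f-f^*}_2^2$. We often use the identity
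\begin{equation}\label{eq:mid}
R\Big(\frac{f+g}2\Big)=\frac{R(f)+R(g)}2-\frac14\norm{f-g}_2^2 .
\end{equation}

\paragraph{Constants.} The letter $C$ and the relations $\lesssim,\gtrsim,\asymp$ refer to positive universal constants, unless a subscript shows a dependence. For a confidence parameter $u\ge0$ we put
\[
\gamma=\frac{(M+K)^2(\log(nd)+u)}n .
\]

\subsection{Decision trees}

A \emph{split} is a set $\{x_j\le\tau\}$ or $\{x_j<\tau\}$ with $\tau\in[0,1]$. A \emph{tree} is a rooted binary tree with a split at each internal node and a real value at each leaf. Each node has a \emph{cell}, the possibly empty box of points that reach it. We identify a leaf with its cell, use the same letter for a tree and the function it computes, and write $|f|$ for the number of leaves. A tree has $|f|-1$ splits.

The \emph{order} of a tree is the largest number of distinct features on a path from the root to a leaf. Splits on one feature are nested. Hence every cell of a tree of order $h$ is the intersection of at most $2h$ of its splits or their complements.

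Let $\cF_L$ be the set of trees with at most $L$ leaves and values in $[-M,M]$, and let $\cF_{L,h}$ consist of those of order at most $h$. The approximation errors are
\[
E_L=\inf_{f\in\cF_L}\excess(f),\qquad E_{L,h}=\inf_{f\in\cF_{L,h}}\excess(f).
\]
The choice $h=\min\{d,L-1\}$ gives $\cF_{L,h}=\cF_L$, and this is the main case. Smaller $h$ restricts the comparison to trees whose rules each mention few features. Allowing both kinds of split is only a convenience: it changes neither these infima nor the attainable empirical risks.

\begin{definition}[ERM trees]
The constrained ERM trees $\hat f_L$ and $\hat f_{L,h}$ minimize $\widehat R$ over $\cF_L$ and $\cF_{L,h}$. The penalized ERM tree $\hat f_\lambda$ minimizes $\widehat R(f)+\lambda|f|$ over $\cF_n$.
\end{definition}

\subsection{Grafts}

\begin{definition}[Grafted ERM tree]\label{def:graft}
For $f\in\cF_L$ and an integer $k\ge0$, let $\cG_{L,k}(f)$ be the set of \emph{grafts}
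\[
g=f+t\sum_{A\in\mathcal A}\1_A\,(\varphi_A-f).
\]
Here $t\in[0,1]$, $\mathcal A$ is a set of leaves of $f$, and the $\varphi_A$ are trees with values in $[-M,M]$ such that
\begin{enumerate}
\item[(a)] $\sum_{A\in\mathcal A}(|\varphi_A|-1)\le k$;
\item[(b)] the distinct trees among the $\varphi_A$ have at most $L$ splits in total.
\end{enumerate}
The \emph{grafted ERM tree} $\hat g_{L,h,k}$ minimizes $\widehat R$ over $\cG_{L,k}(\hat f_{L,h})$.
\end{definition}

Hanging $\varphi_A$ below $A$ shows that every graft is a single tree in $\cF_{L+k}$. Ties in all minimizations may be broken in any measurable way.

\begin{remark}[Understanding grafts]
If $k\le L$, then (b) follows from (a). In that case $\hat g_{L,h,k}$ is simply the best tree obtained from $\hat f_{L,h}$ by at most $k$ further splits, with all leaf values refitted. If $k>L$, condition (b) forces subtrees to be reused, so the number of free parameters stays of order $L$.
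\end{remark}

\section{Oracle inequalities with leading constant one}

\subsection{Oracle inequalities for grafted ERM trees}

\begin{theorem}[Oracle inequalities for grafted ERM trees]\label{thm:graft}
Grant Assumption~\ref{ass} and let $u\ge0$. With probability at least $1-e^{-u}$, the following bounds hold for all integers $1\le h<L\le n$ and $k\ge0$, where $\hat g=\hat g_{L,h,k}$.
\begin{enumerate}
\item[(i)] If $k\ge\min\{3h,L-1\}$, then
\begin{equation}\label{eq:graft}
\excess(\hat g)\le E_{L,h}+C\gamma L\Big(1+\frac{Lh}{k}\log^2\frac{2L}h\Big).
\end{equation}
\item[(ii)] If $k\ge2h$, then $\excess(\hat g)\le E_{L,h}+C\gamma L^3$.
\item[(iii)] If $k\ge h$, then $\excess(\hat g)\le E_{L,h}+C_L\big((M\gamma)^{2/3}+\gamma\big)$.
\item[(iv)] For every $k$, $\excess(\hat g)\le E_{L,h}+C\big(\sqrt{E_{L,h}\gamma L}+\gamma L\big)$.
\end{enumerate}
\end{theorem}

Part (i) is the main bound. Parts (ii) and (iii) concern very small $k$, and part (iv) says that grafting keeps the guarantee \eqref{eq:xu}.

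\begin{remark}[Interpretability-accuracy trade-off]
With $h=\min\{d,L-1\}$ and $k=L$, the estimator has at most $2L$ leaves and satisfies
\[
\excess(\hat g)\le E_L+C(M+K)^2\,\frac{dL\log^2(2L)(\log(nd)+u)}{n}.
\]
In fixed dimension, regret $\tau$ thus requires about $L/\tau$ observations. Any estimator limited to $L$ leaves requires about $L/\tau^2$ in the worst case, by Theorem~\ref{thm:minimax}. If the comparison is with trees of depth $O(\log L)$, we may take $h=O(\log L)$, and then $2L$ leaves give the fast rate up to logarithms in every dimension.
\end{remark}

\begin{remark}[Comparison with related work]
The two-stage form of Definition~\ref{def:graft} is taken from the star estimator of \citet{audibert2008}. That estimator corresponds to hanging one and the same $L$-leaf tree below every leaf, which takes $k=L(L-1)$. Hanging it below only $k/L$ leaves weakens the curvature in the usual analysis by a factor $k/L^2$, and leads to a remainder $\gamma L^3/k$. Replacing $L^3$ by $L^2h$ requires the multiscale argument of Section~\ref{sec:proofs}.
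\end{remark}

\subsection{An oracle inequality for penalized ERM trees}

\begin{theorem}[Oracle inequality for penalized ERM trees]\label{thm:pen}
Grant Assumption~\ref{ass} and let $u\ge0$. There is a universal constant $C$ such that, with probability at least $1-e^{-u}$, for all $\lambda\ge C\gamma\,d\log^2n$,
\begin{equation}\label{eq:pen}
\excess(\hat f_\lambda)+\frac\lambda2|\hat f_\lambda|\le\min_{L\ge1}\{E_L+2\lambda L\}.
\end{equation}
\end{theorem}

\begin{remark}[Comparison with related work]
\citet[Theorem 3.1]{xu2026} bound $\excess(\hat f_\lambda)$ by $\frac{1+\delta}{1-\delta}$ times the right side of \eqref{eq:pen}, for a penalty proportional to $1/\delta$. Theorem~\ref{thm:pen} allows $\delta=0$ at a finite penalty. For a general finite dictionary, a rule that selects one element cannot have both leading constant one and a remainder of order $1/n$ \citep{juditsky2008}. Trees escape this because the average of two trees is itself a candidate, at a price that the proof controls.
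\end{remark}

\section{Minimax regret under a leaf budget}

The proofs for this section are in Appendix~\ref{app:lower}. Throughout it we take $M=K=1$.

\subsection{The trade-off curve}

\begin{definition}[Minimax regret]
Let $\cP$ be the set of distributions with $\norm{f^*}_\infty\le1$ and $\xi\sim\mathcal N(0,1)$ independent of $\bX$. For $\varepsilon\in[0,1]$, define
\[
\cM_n(L,h,k,\varepsilon)=\inf_{\hat g}\ \sup_{\mu\in\cP:\,E_{L,h}\le\varepsilon}\big\{\E\,\excess(\hat g)-E_{L,h}\big\}.
\]
The infimum is over all estimators that return a tree with at most $L+k$ leaves, of any order and with any leaf values.
\end{definition}

The choice $\varepsilon=1$ places no restriction on $\mu\in\cP$.

\begin{theorem}[Minimax interpretability-accuracy trade-off]\label{thm:minimax}
Let $2\le h\le\min\{d,L-1\}$, $L\le n$, $k\ge0$ and $\varepsilon\in[0,1]$. With the convention $1/0=\infty$, put
\[
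\Psi=\frac Ln+\min\Big\{\sqrt{\frac{\varepsilon L}n},\ \frac{L^2h}{kn}\Big\}.
\]
Then $\cM_n(L,h,k,\varepsilon)\gtrsim\Psi$. If $k\ge\min\{3h,L-1\}$, or $k=0$, or $n\le L^3$, then also
\[
\cM_n(L,h,k,\varepsilon)\lesssim\Psi\,\log(nd)\log^2(2L/h),
\]
and the grafted ERM tree attains this bound without knowing $\varepsilon$.
\end{theorem}

\begin{remark}[Three regimes]
Ignore logarithms and take $\varepsilon=1$. Up to $k\approx L^{3/2}h/\sqrt n$, additional leaves do not improve on $\sqrt{L/n}$. Within the range of the theorem, the regret then falls in proportion to $1/k$. It reaches $L/n$ at $k\approx Lh$ and stays there. The case $k=0$ shows that \eqref{eq:xu} is optimal among estimators with $L$ leaves, including its dependence on $E_L$.
\end{remark}

The same construction shows that the penalty in Theorem~\ref{thm:pen} must grow linearly with the dimension, whichever estimator is used.

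\begin{proposition}[Necessity of the factor $d$]\label{prop:d}
Let $d\ge2$, $n\ge d^3$, $\Lambda\ge1$ and $\lambda>0$. Suppose that a tree-valued estimator satisfies $\E\{\excess(\hat g)+\frac\lambda2|\hat g|\}\le\min_L\{E_L+\Lambda\lambda L\}$ for all $\mu\in\cP$. Then $\lambda\gtrsim d/(\Lambda^2n)$.
\end{proposition}

\subsection{Phase transitions for small budgets}

Some condition on $k$ or $n$ is needed in the upper bound of Theorem~\ref{thm:minimax}, because the first few additional leaves change the exponent of $n$.

\begin{theorem}[Phase transitions]\label{thm:phase}
Fix $1\le h\le d$, $L>2^h$ and $k\ge0$. For all large $n$,
\[
n^{-\beta}\lesssim_{L}\cM_n(L,h,k,1)\lesssim_{L,d}\Big(\frac{\log n}n\Big)^{\beta},\qquad
\beta=\begin{cases}1/2,&k<h,\\ 2/3,&h\le k<2h,\\ 1,&k\ge2h.\end{cases}
\]
Moreover, for every fixed $L>h$, the minimax regret is $O(\log n/n)$ if $k\ge\min\{2h,L-1\}$, and it is at least of order $n^{-2/3}$ otherwise.
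\end{theorem}

\begin{remark}[Understanding the thresholds]
With fewer than $h$ splits, an interaction of $h$ features can be invisible. With $h$ splits a tree can cut out an orthant. This detects every signal carried by a box, but dilutes the signal if the box is small. With $2h$ splits it can cut out the box itself.
\end{remark}

Finally, giving the larger budget directly to the ERM tree is not enough.

\begin{proposition}[Suboptimality of a larger ERM tree]\label{prop:erm}
Fix $L\ge2$, $k\ge0$ and $d\ge(k+1)/2$. For all large $n$,
\[
\sup_{\mu\in\cP}\{\E\,\excess(\hat f_{L+k})-E_L\}\gtrsim_{L,k}n^{-2/3}.
\]
\end{proposition}

If in addition $k\ge L-1$, the grafted tree of the same size has regret $O(\log n/n)$.

\section{Chaining over skeletons and derivation of oracle inequalities}\label{sec:proofs}

Write $Z(f)=R(f)-\widehat R(f)$. The argument has five steps.

\begin{enumerate}
\item[(i)] \textbf{Rounding.} We reduce to a deterministic finite set of splits.
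\item[(ii)] \textbf{Skeletons.} For each scale $m$, we describe a tree coarsely by at most $L/m$ boxes. Among the trees with the same description we select one of least risk.
\item[(iii)] \textbf{Chaining.} We bound the fluctuation of $Z(f)$ by the distances from $f$ to these selected trees.
\item[(iv)] \textbf{From distance to gain.} We bound every such distance by the risk reduction that grafting onto $f$ can achieve.
\item[(v)] \textbf{Risk decomposition.} The second stage realizes a fixed fraction of this reduction, which cancels the fluctuation.
\end{enumerate}

The proofs of Lemmas~\ref{lem:round} and~\ref{lem:dev} are routine and appear in Appendix~\ref{app:routine}. Fix $u\ge0$ and put $N=\lceil dn^2e^u\rceil$.

\begin{lemma}[Rounding]\label{lem:round}
There is a deterministic set $\cS$ of at most $2d(N+1)$ splits for which the following holds with probability at least $1-e^{-u}/2$. Every split $H$ has a rounding $\tilde H\in\cS$ on the same feature, with $\tilde H=H$ if $H\in\cS$, such that $H\triangle\tilde H$ contains no $\bX_i$ and has probability at most $1/N$.
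\end{lemma}

We speak of $\cS$-trees and $\cS$-grafts when all splits lie in $\cS$. Rounding the splits of a tree in $\cF_L$, or of one of its grafts, preserves its shape, its order and its empirical risk. At most $2L$ distinct splits are involved, so the risk changes by at most $8M^2L/N$.

\begin{definition}[Skeleton]
Let $f$ be a tree and $m\ge1$ an integer. Visit its nodes in post-order, so that children come before parents. If at least $m$ of the leaves at or below the current node are unclaimed, mark the node and let it claim all of them. The \emph{$m$-skeleton} of $f$ is the list $(B_1,\dots,B_r)$ of the cells of the marked nodes, in the order of marking.
\end{definition}

\begin{lemma}[Structure of skeletons]\label{lem:skel}
The $m$-skeleton of a tree in $\cF_{L,h}$ has at most $L/m$ cells. Suppose that $f,f'\in\cF_{L,h}$ have the same $m$-skeleton. Then there are trees $\varphi_1,\varphi_2,\ldots\in\cF_{2m,h}$, with at most $L-1$ splits in total, such that on each leaf of $f$ the function $f'$ coincides with one of the $\varphi_i$.
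\end{lemma}

\begin{proof}
A marked node claims at least $m$ leaves, so $r\le L/m$. It claims at most $2m$, because each child passes on fewer than $m$. Fewer than $m$ leaves are never claimed, and we call these group $r+1$. Put $B_{r+1}=[0,1]^d$. The union of the leaves in group $i$ is $\Omega_i=B_i\setminus\bigcup_{j<i}B_j$, which depends only on the skeleton. In particular, each leaf of $f$ lies in some $\Omega_i$. To obtain $\varphi_i$, keep only the paths of $f'$ that end in its group $i$ and suppress the nodes left with one child. (Take $\varphi_i=0$ if the group is empty.) This tree agrees with $f'$ on $\Omega_i$ and has one leaf for each member of the group.
\end{proof}

For all $1\le h\le L\le n$ and $m\le2n$, sort the $\cS$-trees in $\cF_{L,h}$ by their $m$-skeleton. In each class fix a tree of least risk, its \emph{representative}. These choices do not depend on the data. With $L$ and $h$ understood, write $f_{[m]}$ for the representative of the class of $f$, so that
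\begin{equation}\label{eq:rep}
R(f_{[m]})\le R(f).
\end{equation}
For $m>L$ all skeletons are empty. For all such $m$ we use the same representative $f^\circ_{L,h}$, which has least risk among the $\cS$-trees in $\cF_{L,h}$.

For an integer $\ell\ge1$, let $\cH_\ell$ consist of
\begin{itemize}
\item the $\cS$-trees $f\in\cF_L$ and the $\cS$-grafts in $\cG_{L,k}(f)$, for all $L\le\min\{\ell,n\}$ and all $k$;
\item the representatives whose skeleton length $r$ and parameter $h$ satisfy $1+rh\le\ell$.
\end{itemize}
A representative in $\cH_\ell$ may have far more than $\ell$ leaves. For example, $f^\circ_{L,h}\in\cH_1$.

\begin{lemma}[Uniform deviation bound]\label{lem:dev}
There is a universal constant $C_0$ such that, with $\kappa=C_0\gamma$ and with probability at least $1-e^{-u}/2$,
\begin{equation}\label{eq:dev}
|Z(f)-Z(g)|\le\norm{f-g}_2\sqrt{\kappa\ell}+\kappa\ell\qquad\text{for all }\ell\ge1\text{ and }f,g\in\cH_\ell.
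\end{equation}
\end{lemma}

We enlarge $C_0$ so that $\kappa\ge8M^2/n$, which makes the rounding error at most $\kappa L$. For the rest of this section we work on the events of Lemmas~\ref{lem:round} and~\ref{lem:dev}.

\begin{lemma}[Chaining]\label{lem:chain}
Let $1\le h\le L\le n$, let $m_j=2^jh$, and let $J$ be the least integer with $m_J>L$. Every $\cS$-tree $f\in\cF_{L,h}$ satisfies
\[
|Z(f)-Z(f^\circ_{L,h})|\lesssim\sum_{j=0}^J\norm{f-f_{[m_j]}}_2\sqrt{2^{-j}\kappa L}+\kappa L .
\]
\end{lemma}

\begin{proof}
Write $f_j=f_{[m_j]}$ and $\ell_j=1+\lfloor2^{-j}L\rfloor$. Lemma~\ref{lem:skel} gives $f_j\in\cH_{\ell_j}$. Also $f\in\cH_{\ell_0}$, $f_J=f^\circ_{L,h}$, and $\ell_j\le2^{1-j}L$ for $j<J$. Apply \eqref{eq:dev} to $(f,f_0)$ with $\ell=\ell_0$, and to $(f_j,f_{j+1})$ with $\ell=\ell_j$ for each $j<J$. Now sum, using $\norm{f_j-f_{j+1}}_2\le\norm{f-f_j}_2+\norm{f-f_{j+1}}_2$.
\end{proof}

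For an $\cS$-tree $f\in\cF_{L,h}$, define its \emph{gain}
\[
G_k(f)=\max\{R(f)-R(g):\ g\in\cG_{L,k}(f)\text{ is an }\cS\text{-graft}\}.
\]
The maximum is attained by compactness, and it is nonnegative because $t=0$ is allowed.

\begin{lemma}[From distance to gain]\label{lem:gain}
Let $1\le h<L$, and let $f,f'\in\cF_{L,h}$ be $\cS$-trees with $R(f')\le R(f)$.
\begin{enumerate}
\item[(i)] If $k\ge\min\{3h,L-1\}$ and $f,f'$ have the same $m$-skeleton, then $\norm{f-f'}_2^2\le56(1+mL/k)\,G_k(f)$.
\item[(ii)] If $k\ge2h$, then $\norm{f-f'}_2^2\le4L^2G_k(f)$.
\item[(iii)] If $k\ge h$, then $\norm{f-f'}_2^2\le2^{h+2}ML^2\sqrt{G_k(f)}$.
\end{enumerate}
\end{lemma}

\begin{proof}
For a set $U$, let $g_U=f+\frac12\1_U(f'-f)$ and $\Gamma(U)=R(f)-R(g_U)$. The set function $\Gamma$ is additive over disjoint sets, and \eqref{eq:mid} gives
\begin{equation}\label{eq:total}
\Gamma([0,1]^d)\ge\tfrac14\norm{f-f'}_2^2 .
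\end{equation}

\textit{Part (i).} Take the trees $\varphi_i$ of Lemma~\ref{lem:skel}, and let $s\le\min\{2m,L-1\}$ be the largest number of splits in one of them.

\textit{Case 1: $k\ge s$.} Let $U$ be the union of the $\min\{|f|,\lfloor k/s\rfloor\}$ leaves $A$ of $f$ with the largest values of $\Gamma(A)$. If $s=0$, take all leaves. Hanging the appropriate $\varphi_i$ below each, with $t=1/2$, shows that $g_U$ is an $\cS$-graft. Since $\lfloor k/s\rfloor\ge k/(4m)$,
\[
G_k(f)\ge\Gamma(U)\ge\min\Big\{1,\frac k{4mL}\Big\}\,\Gamma([0,1]^d).
\]

\textit{Case 2: $k<s$.} Then $k<L-1$, so $k\ge3h$ and $q=k-2h\ge k/3$. We cut the internal nodes of each $\varphi_i$ into connected pieces. Proceed from the bottom up, and detach a node together with its remaining internal descendants as soon as these number at least $\lceil q/2\rceil$ in all. What remains at the root is the last piece. Every piece has at most $2\lceil q/2\rceil-1\le q$ nodes. The number of pieces is at most $1+2s/q\le14m/k$.

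For a piece $P$, let $U_P$ be the union of the leaves of $\varphi_i$ whose parent is in $P$. If $\varphi_i$ has no split, use a single empty piece with $U_P=[0,1]^d$. Let $A$ be a leaf of $f$ on which $f'=\varphi_i$. Consider the function that equals $\varphi_i$ on $U_P$ and equals the constant $f(A)$ elsewhere. It is an $\cS$-tree with at most $2h+q=k$ splits: first test membership in the cell of the top node of $P$, and then follow $P$. Hanging this one tree below $A$ shows that $g_{A\cap U_P}$ is an $\cS$-graft. The sets $A\cap U_P$ partition $[0,1]^d$, and there are at most $14mL/k$ of them. Hence
\[
G_k(f)\ge\frac k{14mL}\,\Gamma([0,1]^d).
\]
In both cases the claim follows from \eqref{eq:total}.

\textit{Part (ii).} A leaf $B$ of $f'$ is cut out by at most $\min\{2h,L-1\}$ splits. So $g_{A\cap B}$ is an $\cS$-graft for every leaf $A$ of $f$. At most $L^2$ sets $A\cap B$ partition $[0,1]^d$, and \eqref{eq:total} gives the claim.

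\textit{Part (iii).} Let $O$ be an intersection of at most $h$ splits from $\cS$ or their complements, and let $A$ be a leaf of $f$. Replacing $f$ on $A\cap O$ by the conditional mean of $f^*$ on that set gives an $\cS$-graft. It lowers the risk by at least $\ip{f^*-f,\1_{A\cap O}}^2$, so this quantity is at most $G_k(f)$. The indicator of an interval is a difference of indicators of half-lines. Hence the indicator of a leaf $B$ of $f'$ is a signed sum of at most $2^h$ functions $\1_O$. Using $R(f')\le R(f)$, we get
\[
\tfrac12\norm{f-f'}_2^2\le\ip{f^*-f,f'-f}=\sum_{A,B}(f'(B)-f(A))\ip{f^*-f,\1_{A\cap B}}\le2ML^2\,2^h\sqrt{G_k(f)}.\qedhere
\]
\end{proof}

\begin{lemma}[The second stage realizes the gain]\label{lem:second}
Let $L\le n$, let $f\in\cF_{L,h}$ be an $\cS$-tree, and let $g$ minimize $\widehat R$ among the $\cS$-grafts in $\cG_{L,k}(f)$. Then $R(g)\le R(f)-\frac14G_k(f)+4\kappa L$.
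\end{lemma}

\begin{proof}
Put $G=G_k(f)$, $a=\sqrt{\kappa L}$, $x=\norm{f-g}_2$ and $y=R(f)-R(g)$. All functions in this proof lie in $\cH_L$. The average of $f$ and a graft is a graft, obtained by halving $t$.

Let $g'$ attain $G$. Then $R(g')\le R((f+g')/2)$, so $\norm{f-g'}_2^2\le2G$ by \eqref{eq:mid}. By \eqref{eq:dev},
\[
y+xa+a^2\ge\widehat R(f)-\widehat R(g)\ge\widehat R(f)-\widehat R(g')\ge G-\sqrt{2G}\,a-a^2\ge G/2-2a^2 .
\]
Next, $\widehat R(g)\le\widehat R((f+g)/2)$. By \eqref{eq:mid} and \eqref{eq:dev}, this implies $x^2/4-y/2\le xa/2+a^2$. It follows that $x^2\le4y+12a^2$, and so $xa\le x^2/4+a^2\le y+4a^2$. Substituting in the display gives $2y\ge G/2-7a^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:graft}]
Let $f$ and $g$ be the roundings of $\hat f_{L,h}$ and $\hat g$. Then $f$ minimizes $\widehat R$ among the $\cS$-trees in $\cF_{L,h}$. Every $\cS$-graft of $f$ is the rounding of a graft of $\hat f_{L,h}$, so $g$ minimizes $\widehat R$ among the $\cS$-grafts of $f$. Write $f^\circ=f^\circ_{L,h}$ and $G=G_k(f)$. Rounding gives $\excess(\hat g)\le\excess(g)+\kappa L$ and $\excess(f^\circ)\le E_{L,h}+\kappa L$. Since $\widehat R(f)\le\widehat R(f^\circ)$, we have $R(f)-R(f^\circ)\le Z(f)-Z(f^\circ)$. Lemma~\ref{lem:second} therefore yields
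\begin{equation}\label{eq:basic}
\excess(\hat g)-E_{L,h}\le Z(f)-Z(f^\circ)-G/4+6\kappa L .
\end{equation}

For (i), inequality \eqref{eq:rep} lets us apply Lemma~\ref{lem:gain}(i) to each $f_{[m_j]}$. By Lemma~\ref{lem:chain},
\[
Z(f)-Z(f^\circ)\lesssim\sum_{j=0}^J\sqrt{G\kappa L\Big(2^{-j}+\frac{Lh}k\Big)}+\kappa L
\lesssim\sqrt{G\kappa L}\,\Big(1+(J+1)\sqrt{\frac{Lh}k}\Big)+\kappa L .
\]
Insert this in \eqref{eq:basic}, and use $b\sqrt G-G/4\le b^2$ and $J+1\lesssim\log(2L/h)$. This proves \eqref{eq:graft}.

For the other parts, put $x=\norm{f-f^\circ}_2$. Then $Z(f)-Z(f^\circ)\le x\sqrt{\kappa L}+\kappa L$ by \eqref{eq:dev}. Lemma~\ref{lem:gain} gives $G\ge x^2/(4L^2)$ in case (ii), and $G\ge x^4/(C_LM^2)$ in case (iii). Maximizing the resulting bound in \eqref{eq:basic} over $x$ proves both. For (iv), the triangle inequality gives
\[
\excess(f)\le\excess(f^\circ)+\big(\excess(f)^{1/2}+\excess(f^\circ)^{1/2}\big)\sqrt{\kappa L}+\kappa L .
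\]
Hence $\excess(f)^{1/2}\le\excess(f^\circ)^{1/2}+2\sqrt{\kappa L}$, and $x\lesssim\sqrt{E_{L,h}}+\sqrt{\kappa L}$. Now use \eqref{eq:basic} with $G\ge0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pen}]
Let $F$ be the minimum of $R(g)+\frac32\lambda|g|$ over $\cS$-trees of all sizes with values in $[-M,M]$. Let $L_0$ be the size of a minimizer. Comparison with the zero function gives $\frac32\lambda(L_0-1)\le M^2$, so $L_0\le n$. We may therefore take the minimizer to be $f_0=f^\circ_{L_0,\min\{d,L_0\}}\in\cH_1$.

Let $f$ be the rounding of $\hat f_\lambda$. Put $L=|f|$, $h=\min\{d,L\}$, $f^\circ=f^\circ_{L,h}$ and
\[
W=R(f)+\tfrac32\lambda L-F\ge0 .
\]
By Lemma~\ref{lem:skel}, $(f+f_{[m]})/2$ is an $\cS$-tree with at most $2mL$ leaves, so its risk is at least $F-3\lambda mL$. Likewise $(f^\circ+f_0)/2$ has at most $LL_0$ leaves, so its risk is at least $F-\frac32\lambda LL_0$. Each of $f$, $f_{[m]}$, $f^\circ$ and $f_0$ has risk at most $F+W$. By \eqref{eq:mid},
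\[
\norm{f-f_{[m]}}_2^2\le4W+12\lambda mL,\qquad\norm{f^\circ-f_0}_2^2\le4W+6\lambda LL_0 .
\]
Apply Lemma~\ref{lem:chain} to $f$, and apply \eqref{eq:dev} with $\ell=1$ to $(f^\circ,f_0)$. This gives
\[
Z(f)-Z(f_0)\lesssim\sqrt{W\kappa L}+\sqrt{\kappa\lambda d}\,L\log n+\sqrt{\kappa\lambda}\,L_0+\kappa L .
\]
If the constant in the condition on $\lambda$ is large enough, it follows that $Z(f)-Z(f_0)\le\frac1{10}(W+\lambda L+\lambda L_0)$.

Put $D=R(f)-R(f_0)$, so that $W=D+\frac32\lambda(L-L_0)$. The inequality $\widehat R(f)+\lambda L\le\widehat R(f_0)+\lambda L_0$ now implies
\[
D+\lambda L\le\lambda L_0+\tfrac1{10}\big(D+\tfrac52\lambda L\big).
\]
Hence $D+\frac56\lambda L\le\frac{10}9\lambda L_0$, and so $R(f)+\frac56\lambda L\le F$. Finally, rounding gives $R(\hat f_\lambda)\le R(f)+\kappa L$, and $F-R(f^*)\le E_{L'}+(\kappa+\frac32\lambda)L'$ for every $L'$. Since $\kappa\le\lambda/3$, this proves \eqref{eq:pen}.
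\end{proof}

\begin{remark}[Other localization strategies]
Chaining goes back to \citet{dudley1967}, and cutting a tree into connected pieces of similar size is a standard device \citep{frederickson1985}. Selecting a best function in each part of a partition of the class resembles the aggregation of leaders of \citet{rakhlin2017}, where the parts have small diameter by construction. Here the parts are defined combinatorially and can have large diameter. Only the distance from a tree to a \emph{better} tree in the same part is controlled, and \eqref{eq:rep} makes that sufficient.
\end{remark}

\section{Conclusion}

We have determined, up to logarithmic factors, how the regret of a single regression tree depends on its leaf budget. The fast rate of aggregation costs a factor of about $\min\{d,L\}$ in size, and it is attained by a tree that extends the ERM tree. Several finer points remain open. We do not know whether the factor $\log^2(2L/h)$ is needed. For $1\le k<\min\{3h,L-1\}$ and $n>L^3$, we have not found the dependence on $L$. For $L\le2^h$ and $1\le k<h$, we know only that the exponent of $n$ lies between $1/2$ and $2/3$. Our lower bounds use discrete covariates, and smaller budgets may suffice when the covariates have a density bounded above and below.

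\appendix
\numberwithin{equation}{section}

\section{Proofs for Section~\ref{sec:proofs}}\label{app:routine}

\begin{proof}[Proof of Lemma~\ref{lem:round}]
For each feature $j$, form a grid from $0$, $1$ and the quantiles of $X_j$ of levels $i/N$, $1\le i<N$. Let $\cS$ contain both kinds of split at every grid point. Each open interval between consecutive grid points has probability at most $1/N$. So, outside an event of probability $d\binom n2/N\le e^{-u}/2$, no such interval contains the relevant coordinate of two observations.

Consider a split $H$ with threshold in such an interval $(a,b)$. If the interval contains an observation and that observation lies in $H$, take $\tilde H=\{x_j<b\}$. Otherwise take $\tilde H=\{x_j\le a\}$. In both cases $H\triangle\tilde H$ lies in $\{a<x_j<b\}$ and contains no observation.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:dev}]
\textit{Step 1: Nets.} A tree or graft in $\cH_\ell$ is specified by a forest with $O(\ell)$ nodes, its splits and leaf values, an assignment of trees to at most $\min\{\ell,n\}$ leaves, and the number $t$. Round the values to multiples of $M/N$, and round $t$ to a multiple of $1/N$. This changes the function by at most $3M/N$. A representative is determined by $L,h,m$ and its skeleton, which is described by $r$ and at most $2hr\le2\ell$ splits or complements. Since $n,d\le N$, the class $\cH_\ell$ has a deterministic $3M/N$-net in the supremum norm with at most $N^{C\ell}$ elements, all bounded by $M$.

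\textit{Step 2: A fixed pair.} Let $f,g$ be bounded by $M$. The difference $T$ of their losses at $(\bX,Y)$ satisfies $|T|\le|f(\bX)-g(\bX)|(4M+2|\xi|)$. By Assumption~\ref{ass}, for integers $p\ge2$,
\[
\E|T|^p\le p!\,\norm{f-g}_2^2\,(2M)^{p-2}\big(C(M+K)\big)^p .
\]
Bernstein's inequality \citep[Theorem 2.10]{boucheron2013} then gives, with probability at least $1-2e^{-x}$,
\[
|Z(f)-Z(g)|\lesssim(M+K)\norm{f-g}_2\sqrt{x/n}+(M+K)^2x/n .
\]
Take $x=C'\ell\log N$ with $C'$ large. A union bound over all pairs in the $\ell$-th net and all $\ell$ has failure probability at most $1/(4N)\le e^{-u}/4$.

\textit{Step 3: From the net to the class.} By Markov's inequality, $n^{-1}\sum_i|\xi_i|\le4Ke^u$ with probability at least $1-e^{-u}/4$. On this event, moving a function by $3M/N$ in the supremum norm changes $Z$ by at most $C(M+K)^2/n$. Since $\log N\lesssim\log(nd)+u$, inequality \eqref{eq:dev} follows for a large enough $C_0$.
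\end{proof}

\section{Proofs of minimax lower bounds}\label{app:lower}

The upper bounds in Theorems~\ref{thm:minimax} and~\ref{thm:phase} follow by integrating Theorem~\ref{thm:graft} over $u$, on which the estimator does not depend. For the case $n\le L^3$ of Theorem~\ref{thm:minimax}, note that $k<3h$ implies $L^2h/(kn)\ge\frac13\sqrt{L/n}$, so part (iv) suffices.

In the lower bounds, covariates take finitely many integer values. They are to be rescaled into the unit cube, with unused coordinates set to zero. We write $\be_i$ for the coordinate vectors. For a finite weighted set of points carrying real values, let $V$ be the least weighted squared error of a constant fit. If $P$ and $P'$ are disjoint, with total weights $a$ and $b$ and with means differing by $t$, then
\begin{equation}\label{eq:anova}
V(P\cup P')=V(P)+V(P')+\frac{ab}{a+b}\,t^2 .
\end{equation}

\subsection{Proof of Theorem~\ref{thm:minimax} and Proposition~\ref{prop:d}}

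We first construct a function for which exponentially many $L$-leaf trees are exactly optimal, while each further leaf gains only $O(1/(Lh))$. We then break the ties by a perturbation that is too weak to be learned.

Write $L=\sum_b(h_b+1)$, where $h_b=h$ for every index $b$ except possibly the last, and $0\le h_b\le h$. Let $\bz_b=(2b,\dots,2b)\in\R^h$. \emph{Block} $b$ consists of the following points, which carry a weight $w$ and a value $\phi$:
\[
\begin{array}{llcc}
&&w&\phi\\\hline
\text{base point}&\bz_b&1&0\\
\text{unit points}&\bz_b+\be_i\quad(i\le h_b)&1&3\\
\text{pair points}&\bz_b+\be_i+\be_j\quad(i<j\le h_b)&1/h&4
\end{array}
\]
The total weight $Q$ lies in $[L,3L/2]$. Let $\bX$ have distribution $w/Q$.

A \emph{star of size $t$} is a unit point $\bz_b+\be_i$ together with $t\ge0$ of the pair points $\bz_b+\be_i+\be_j$, $j\ne i$. With $\psi(t)=t/(h+t)$, it has mean $3+\psi(t)$ and $V=\psi(t)$.

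Consider the tree that first separates the blocks along $x_1$, and then tests the features $1,\dots,h_b$ in block $b$ one after another, stopping at the first that exceeds $2b$. Its leaves in block $b$ are the base point and stars of sizes $h_b-1,\dots,0$. With leaf means as values, we call it a \emph{list tree}. It has $L$ leaves and order at most $h$. Whatever the order of the tests, its weighted squared error is
\[
V_0=\sum_b\sum_{t=0}^{h_b-1}\psi(t)\le L/2 .
\]

\begin{lemma}[Additional leaves gain little]\label{lem:flat}
Every tree $g$ satisfies $Q\norm{g-\phi}_2^2\ge V_0-(|g|-L)/h$.
\end{lemma}

\begin{proof}
A \emph{trace} is a nonempty intersection of a box with the support. It contains every support point that lies coordinatewise between the minimum and the maximum of its own points. Define the cost of a partition of the support as $\sum_P(V(P)+1/h)$. It suffices to show that every partition into traces costs at least $V_0+L/h$. Call a set \emph{simple} if it is a star, a single base point or a single pair point.

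\textit{Step 1: A trace without a base point is simple.} A trace that meets blocks $b<b'$ contains $\bz_{b+1},\dots,\bz_{b'}$. So the trace lies in one block $b$. Its coordinatewise minimum is a support point, hence belongs to it, and is not $\bz_b$. If the minimum is a pair point, the trace is that point. If it is a unit point, the trace is a star.

\textit{Step 2: Any other trace can be cut into simple sets at no cost.} Let the trace $P$ have at least two points, of which $r\ge1$ are base points. Only the lowest block that meets $P$ can have its base point outside $P$, and then its share of $P$ is simple by Step 1. If $P$ contains $\bz_b$ and $\bz_b+\be_i+\be_j$, it contains $\bz_b+\be_i$. So in a block whose base point is in $P$, the other points of $P$ can be divided into at most $h$ stars.

This cuts $P$ into $r$ base points and $q$ other simple sets, where $1\le q\le rh+1\le2rh$. The base points of $P$ are consecutive, and $P$ contains all of block $b$ if it contains $\bz_b$ and $\bz_{b+1}$. Hence $q\ge r-1$, and the number of parts rises by $q+r-1\le2q$. The base points have weight $r\ge q/(2h)$ and mean $0$. The other points have weight at least $q/h$ and mean at least $3$. By \eqref{eq:anova}, the total of $V$ falls by at least $9q/(3h)>2q/h$. So the cost does not increase.

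\textit{Step 3: Partitions into simple sets.} Merge each single pair point into the star of one of its two indices. This does not increase the cost, because $\psi$ is $1/h$-Lipschitz. Exactly $L$ parts remain. In block $b$, any $\ell$ stars have total size at least $\binom\ell2$, with equality for $\ell=h_b$. Thus the sizes are majorized by $(h_b-1,\dots,0)$, as for the scores of a tournament \citep{landau1953}. Since $\psi$ is concave, Karamata's inequality shows that the total of $V$ is at least $V_0$.
\end{proof}

From now on, in this subsection, put $\delta=10^{-3}\sqrt{L/n}$.

\begin{lemma}[Weak perturbations are not learned]\label{lem:post}
Let $\chi_1,\dots,\chi_D$ take values in $\{0,\pm1\}$, have disjoint supports, and satisfy $\norm{\chi_j}_2^2\le2/L$. Let $\sigma$ be uniform on $\{\pm1\}^D$ and let $\zeta_\sigma=\delta\sum_j\sigma_j\chi_j$. Suppose that $f^*=f_0+\zeta_\sigma$ for a fixed $f_0$, with standard Gaussian noise. Then $\E\norm{\E\{\zeta_\sigma\mid\data\}}_2^2\le2\cdot10^{-6}\delta^2$.
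\end{lemma}

\begin{proof}
Let $N_j=\sum_i\chi_j(\bX_i)^2$ and $S_j=\sum_i\chi_j(\bX_i)(Y_i-f_0(\bX_i))$. The posterior mean of $\sigma_j$ is $\bar\sigma_j=\tanh(\delta S_j)$. Given $\sigma$ and the covariates, $\sigma_jS_j\sim\mathcal N(\delta N_j,N_j)$. Since $\tanh$ is odd and $1$-Lipschitz,
\[
\E\bar\sigma_j^2=\E\sigma_j\bar\sigma_j=\E\tanh(\delta\sigma_jS_j)\le\delta^2\,\E N_j\le2n\delta^2/L=2\cdot10^{-6}.
\]
Multiply by $\delta^2\norm{\chi_j}_2^2$ and sum, using $\sum_j\norm{\chi_j}_2^2\le1$.
\end{proof}

As a first application, let $\bX$ be uniform on $L$ points of a coordinate axis, let the $\chi_j$ be their indicators, and let $f_0=0$. Then $E_{L,1}=0$, and the Bayes risk is at least $(1-2\cdot10^{-6})\delta^2$. So for $L\le n$ every estimator satisfies the standard parametric bound
\begin{equation}\label{eq:param}
\sup_{\mu\in\cP:\,E_{L,1}=0}\E\,\excess(\hat g)\ge\delta^2/2 .
\end{equation}

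\begin{lemma}[Regret and expected size]\label{lem:lower}
Let $2\le h\le\min\{d,L-1\}$ and $\delta\le\Delta\le1/4$. There is a prior on $\{\mu\in\cP:E_{L,h}\le2\Delta^2\}$ under which every tree-valued estimator satisfies
\[
\E\{\excess(\hat g)-E_{L,h}\}\ge\frac{\Delta\delta}{100}-\frac{\Delta^2}{Lh}\,(\E|\hat g|-L)_+ .
\]
\end{lemma}

\begin{proof}
\textit{Step 1: The prior.} Let $a=\lfloor h/2\rfloor$. For each block with $h_b=h$ and each $i\le a$, let $\chi_{b,i}$ equal $1$ at $\bz_b+\be_i$, $-1$ at $\bz_b+\be_{i+a}$, and $0$ elsewhere. There are $D=a\lfloor L/(h+1)\rfloor\ge L/8$ such functions. Each has squared norm $2/Q$ and is orthogonal to $\phi$. Set $f^*=\Delta\phi+\zeta_\sigma$ as in Lemma~\ref{lem:post}. Then $\norm{f^*}_\infty\le1$. The number $\omega=\norm{\zeta_\sigma}_2^2\le\delta^2$ does not depend on $\sigma$, and for every $g$,
\begin{equation}\label{eq:expand}
\excess(g)=\norm{g-\Delta\phi}_2^2-2\ip{g-\Delta\phi,\zeta_\sigma}+\omega .
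\end{equation}

\textit{Step 2: The comparator.} Let $f_\sigma$ be a list tree in which, in each block with $h_b=h$, the indices $i$ and $i+a$ receive the star sizes $i-1$ and $i-1+a$. The larger size goes to the unit point at which $\zeta_\sigma$ is positive. For $0\le t\le h-a$,
\[
\psi(t+a)-\psi(t)=\frac{ha}{(h+t)(h+t+a)}\ge\frac a{4h}\ge\frac1{12}.
\]
Hence $\ip{f_\sigma-\phi,\zeta_\sigma}\ge\delta D/(12Q)\ge\delta/144$. Put $y=\Delta\sqrt{V_0/Q}\le\Delta$. Taking $g=\Delta f_\sigma$ in \eqref{eq:expand} gives
\begin{equation}\label{eq:comp}
E_{L,h}\le y^2-\Delta\delta/72+\omega\le2\Delta^2 .
\end{equation}

\textit{Step 3: The estimator.} Let $x^2=\E\norm{\hat g-\Delta\phi}_2^2$, which we may assume finite, and let $\nu=\sqrt2\cdot10^{-3}\delta$. Condition on $\data$ in \eqref{eq:expand}, and apply the Cauchy--Schwarz inequality and Lemma~\ref{lem:post}. This gives $\E\,\excess(\hat g)\ge x^2-2x\nu+\omega$. Considering $x\le y$ and $x>y$ separately shows that
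\[
x^2-2x\nu\ge\min\{x^2,y^2\}-2y\nu-\nu^2 .
\]
By Lemma~\ref{lem:flat}, $\min\{x^2,y^2\}\ge y^2-\Delta^2(\E|\hat g|-L)_+/(Lh)$. Also $2y\nu+\nu^2\le0.003\,\Delta\delta$. Subtract \eqref{eq:comp} and note that $1/72-0.003>1/100$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:minimax}]
Let $\Delta=\min\{\sqrt\varepsilon/4,\ \delta Lh/(200k)\}$, so that $\Psi\asymp\delta^2+\Delta\delta$. If $\Delta<\delta$, use \eqref{eq:param}. Otherwise Lemma~\ref{lem:lower} applies with $2\Delta^2\le\varepsilon$, and it gives regret at least $\Delta\delta/200\gtrsim\Psi$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:d}]
Take $h=d$, $L=d+1$ and $\Delta^2=\lambda Lh/2$. If $\delta\le\Delta\le1/4$, Lemma~\ref{lem:lower} gives $\Delta\delta/100\le\Lambda\lambda L$, which is the claim. If $\Delta>1/4$, then $\lambda\gtrsim d^{-2}\ge d/n$. Suppose finally that $\Delta<\delta$. By \eqref{eq:param} we have $\delta^2\le2\Lambda\lambda L$. This gives both $\lambda\gtrsim1/(\Lambda n)$ and $d<4\Lambda$, and the claim follows.
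\end{proof}

\subsection{Proof of Theorem~\ref{thm:phase} and Proposition~\ref{prop:erm}}

We use Le Cam's method in the following form.

\begin{lemma}[Two-point bound]\label{lem:two}
Let $\mu_+,\mu_-\in\cP$ have the same covariate distribution, and regression functions with $n\norm{f^*_+-f^*_-}_2^2\le1$. Let $a,b\ge0$. Suppose that every tree $g$ with at most $L+k$ leaves has $\excess(g)-E_{L,h}\ge-b$ under both distributions, and $\excess(g)-E_{L,h}\ge a-b$ under at least one. Then $\cM_n(L,h,k,1)\ge a/4-b$.
\end{lemma}

\begin{proof}
The two laws of $\data$ have Kullback--Leibler divergence at most $1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. Let $\mathcal A_\sigma$ be the event that $\hat g$ has regret at least $a-b$ under $\mu_\sigma$. These two events cover the sample space, so one of them has probability at least $1/4$ under its own distribution.
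\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:phase}]
The bound $n^{-1}$ is \eqref{eq:param}. Both remaining constructions use the \emph{chain} of points $\bw_i=(i,\dots,i)$, $0\le i\le r$, whose \emph{edges} are the pairs $\{\bw_{i-1},\bw_i\}$. A tree \emph{cuts} an edge if it places its two ends in different leaves.

\textit{Case 1: $k<h$ and $L>2^h$.} Let $r=L-2^h\ge1$. Let $\bX$ be uniform on the $Q$ points in the union of the chain and the cubes $T_-=\{-1,0\}^h$ and $T_+=\{r,r+1\}^h$. Let $f_0$ alternate between $0$ and $1/2$ along the chain and be constant on each cube. Let $\pi_\pm(\bx)=(-1)^{x_1+\dots+x_h}$ on $T_\pm$, and $\pi_\pm=0$ elsewhere. For $\sigma=\pm1$, set
\[
f^*_\sigma=f_0+(\alpha+\sigma\delta)\pi_++(\alpha-\sigma\delta)\pi_-,\qquad\alpha=2^{-h}/16,\quad\delta=\alpha/\sqrt n .
\]
Cutting the chain and separating all vertices of $T_\sigma$ takes $L-1$ splits. So $QE_{L,h}\le2^h(\alpha-\delta)^2$.

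Let $g$ have at most $L+k$ leaves. If $g$ leaves an edge uncut, then \eqref{eq:anova} gives $Q\excess(g)\ge\frac12(\frac38)^2$, and the regret is at least $1/(32Q)$ under both signs.

Suppose instead that all $r$ edges are cut. A split acts on only one of the edges or cubes, so at most $2^h+h-2$ splits act on the cubes. Let $N_i$ be the number of nodes whose cell meets a cube in a face of codimension $i$ and whose split halves that face. Each half is halved at most once more, so $N_i\ge N_{i+1}/2$. The number of vertices that are separated from the rest of their cube is $2N_{h-1}$. If this exceeded $2^h$, then $N_i\ge2^i+1$ for all $0\le i<h$, which would take $2^h+h-1$ splits.

So the numbers $y_\pm$ of unseparated vertices of $T_\pm$ satisfy $y_++y_-\ge2^h$. Parity has mean zero on every face of positive dimension. Hence
\[
Q\excess(g)\ge y_\sigma(\alpha+\delta)^2+y_{-\sigma}(\alpha-\delta)^2\ge2^h(\alpha-\delta)^2+4\alpha\delta y_\sigma .
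\]
One of $y_\pm$ is at least $2^{h-1}$. Lemma~\ref{lem:two} therefore applies with $b=0$ and $a=2^{h+1}\alpha\delta/Q\le1/(32Q)$. This gives the rate $n^{-1/2}$.

\textit{Case 2: $k<p=\min\{2h,L-1\}$.} Let $r=L-1-p$ and $p_+=p_-=p$. Add to the chain two \emph{spikes} $\bz_-=(-2,\dots,-2)$ and $\bz_+=(r+2,\dots,r+2)$. Let $\bv_1,\bv_2,\dots$ be the sequence $\be_1,-\be_1,\be_2,-\be_2,\dots$. Add the points $\bz_\pm\mp\bv_i$ for $i\le p_\pm$, and join each to its spike by an edge. A split separates the ends of at most one edge. There are $r+p_++p_-\ge L+k$ edges, so every tree with at most $L+k$ leaves has an uncut edge.

Give each spike probability $\eta=cn^{-1/3}$, where $0<c\le1$. Spread the remaining probability evenly over the other $Q=r+1+p_++p_-$ points. Let $f_0$ be a function of $x_1$ that alternates between $0$ and $1/4$ along the chain and is constant beyond each end. Set
\[
f^*_\sigma=f_0+(\tfrac12+\sigma\delta)\1_{\{\bz_+\}}+(\tfrac12-\sigma\delta)\1_{\{\bz_-\}},\qquad\delta=(8n\eta)^{-1/2}.
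\]
Then $n\norm{f^*_+-f^*_-}_2^2=1$, and $\norm{f^*_\sigma}_\infty\le1$ for large $n$.

On the support, $f_0+\theta\1_{\{\bz_\pm\}}$ is a tree with $r+p_\pm$ splits and order $\lceil p_\pm/2\rceil$: cut the chain along $x_1$, and then cut each edge at the spike. Fitting the higher spike shows that $E_{L,h}\le\eta(\frac12-\delta)^2$. For large $n$, \eqref{eq:anova} shows that an uncut chain edge forces excess risk at least $1/(64Q)\ge\eta$. It also shows that an uncut edge at a spike of height $\theta$ forces excess risk at least $\eta\theta^2-2Q\eta^2$. So Lemma~\ref{lem:two} applies with
\begin{equation}\label{eq:ab}
a=2\eta\delta=\sqrt{c/2}\;n^{-2/3},\qquad b=2Q\eta^2=2Qc^2n^{-2/3}.
\end{equation}
For small $c$ we obtain $a/4-b\gtrsim_Ln^{-2/3}$. Finally, $p=2h$ when $L>2^h$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:erm}]
Use the construction of Case 2 with $r=L-2$, $p_-=1$, $p_+=k+1\le2d$ and $\sigma=-1$. There are $L+k$ edges, and the higher spike $\bz_-$ can be fitted with $L$ leaves. With $a,b$ as in \eqref{eq:ab}, the regret of $\hat f_{L+k}$ is thus always at least $-b$. It is at least $a-b$ if the edge at $\bz_-$ is uncut. It suffices to show that the limit inferior of the probability of this event is at least some $c_0>0$ that does not depend on $c$. We can then take $c$ small.

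Let $\hat\mu(\bx)$ and $\bar Y_\bx$ be the sample frequency and mean response at $\bx$. Up to a term free of $g$, the empirical risk is $\sum_\bx\hat\mu(\bx)(g(\bx)-\bar Y_\bx)^2$. Put $S_\pm=\hat\mu(\bz_\pm)(\bar Y_{\bz_\pm}-f_0(\bz_\pm))^2$.

The tree that equals $\bar Y_{\bz_+}$ at $\bz_+$ and $f_0$ elsewhere lies in $\cF_{L+k}$ with probability tending to one. Its criterion is $S_-+O_P(1/n)$. By \eqref{eq:anova}, all trees with an uncut edge in the chain or at $\bz_+$ have criterion at least $S_+-b-o_P(n^{-2/3})$. So the ERM tree leaves the edge at $\bz_-$ uncut once $S_+-S_->b+o_P(n^{-2/3})$.

By the central limit theorem and the delta method, $(S_+-S_-)/\sqrt{\eta/n}$ converges in distribution to $\mathcal N(-1/\sqrt2,17/8)$. Also $b/\sqrt{\eta/n}=2Qc^{3/2}\le2Q$. We may therefore take $c_0$ to be the probability that this normal variable exceeds $2Q$.
\end{proof}

\section{Related work on trees and aggregation}

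\paragraph{Oracle inequalities for trees.}
Dyadic ERM trees were analyzed by \citet{donoho1997} and \citet{blanchard2007}. \citet{chatterjee2021} treated general splits on a lattice, and \citet{xu2026} treated random design. These inequalities have leading constants above one, or remainders that diverge as the constant approaches one. Constants that tend to one with $n$ are known for selection among polynomially many partitions \citep{arlot2009}. More recently, \citet{vu2026} obtained minimax rates for forests over spectral source classes, where the approximation error vanishes as the sample grows.

\paragraph{Aggregation.}
The link between non-convexity and slow rates is due to \citet{lee1998}, and the fast rate for unrestricted estimators is well understood \citep{audibert2008,liang2015,rakhlin2017}. The closest result on the size of the output is that of \citet{gaiffas2011}, who show that two dictionary elements are necessary and sufficient. That settles the order of the budget for sparse linear models, where sizes add under averaging. For trees, sizes multiply. \citet{shalev2010} study a related exchange of sparsity for accuracy from the side of optimization.

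\paragraph{Growing and compressing trees.}
The term grafting was used by \citet{webb1997} for a heuristic that adds nodes to a fitted classification tree. \citet{vidal2020} compute the smallest tree that reproduces a given ensemble exactly. Theorem~\ref{thm:graft} shows that in low dimension far fewer leaves are needed to match the regret guarantee of a two-tree average than to reproduce it.

\end{document}
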